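\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathsf Z}
\newcommand{\W}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\widehat w}
\newcommand{\hF}{\widehat F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Ex}[Th]{Example}
\newtheorem{As}[Th]{Assumption}

\title{Sharp Constants and the Limits of Localization\\ in Strongly Convex Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
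We study Empirical Risk Minimization with $\sigma$-strongly convex and $L$-Lipschitz losses that have no linear structure. A new example and a matching upper bound show that the worst-case expected excess risk in Euclidean spaces is
\[
\left(1-\Theta\left(\frac1{\log^2 n}\right)\right)\frac{L^2}{\sigma n},
\]
where $n$ is the sample size. This is twice what classical asymptotics allow. The order $L^2/(\sigma n)$ persists on a ball of radius $L/(\sigma n)$, so dimension-free bounds cannot be localized. This answers a question of Burla and Livni. We also find the optimal coefficient of $\log(1/\delta)$ in the high probability bound of Puchkin and Zhivotovskiy.
\end{abstract}

\section{Problem statement}

Let $\W\subset\R^d$ be compact and convex, and let $Z_1,\dots,Z_n$ be drawn independently from a distribution $P$ on $\Z$, with empirical measure $P_n$. For a jointly measurable, integrable loss $f$, write
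\[
F(w)=Pf(w,Z),\qquad \hF(w)=P_nf(w,Z).
\]
Let $w^*$ minimize $F$ over $\W$, and let the empirical risk minimizer (ERM) $\hw$ minimize $\hF$. The excess risk is $\cE(w)=F(w)-F(w^*)$.

\citet[Theorem 3.4]{pz} consider losses that are $\sigma$-strongly convex and $L$-Lipschitz in a data-dependent seminorm. With $\Lambda=\log(1/\delta)$, they prove that $\cE(\hw)\lesssim L^2(d+\Lambda)/(\sigma n)$ with probability at least $1-\delta$. For the Euclidean norm, their Corollary 3.7 combines this with a stability bound:
\begin{equation}\label{eq:pz}
\cE(\hw)\lesssim\frac{L^2}{\sigma n}\min\{d+\Lambda,\ \Lambda\log n\}.
\end{equation}
The first entry of the minimum comes from localization. On a ball of radius $R$ the empirical process has size at most of order $LR\sqrt{d/n}$, so a smaller ball gives a smaller error. The second entry is dimension-free, but it ignores the size of $\W$. For losses with a linear structure both advantages are available together, and the expected excess risk is at most of order
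\begin{equation}\label{eq:linear}
\min\left\{\frac{LR}{\sqrt n},\ \frac{L^2}{\sigma n}\right\}.
\end{equation}
We ask whether \eqref{eq:pz} can be improved in the same way, and how small its constants can be made.

Let $\cR_n(R)$ be the supremum of $\E\,\cE(\hw)$ over all dimensions, all distributions, all sets $\W$ contained in a ball of radius $R\in(0,\infty]$, and all losses that are $\sigma$-strongly convex and $L$-Lipschitz in the Euclidean norm. Put
\begin{equation}\label{eq:rho}
\rho=\min\left\{\frac{\sigma nR}{L},\ \sqrt n\right\}.
\end{equation}
We prove that, for all $n$ larger than a universal constant and all $R$,
\begin{equation}\label{eq:main}
\cR_n(R)\asymp\min\left\{LR,\ \frac{L^2}{\sigma n}\right\}
\qquad\text{and}\qquad
1-\frac{\sigma n}{L^2}\,\cR_n(R)\asymp\frac1{\log^2(2+\rho)}.
\end{equation}

\paragraph{Contributions.}
The main result is the example behind \eqref{eq:main}, given in Theorem \ref{th:lower}. Its loss is a ridge term plus the distance to a polytope, and its dimension is polynomial in $n$. Its excess risk exceeds \eqref{eq:linear} by a factor of order up to $\sqrt n$. Theorem \ref{th:upper} shows that the example is extremal, in the leading constant and in the order of the second term. Theorem \ref{th:dev} treats deviations. It lowers the coefficient of $\Lambda$ in the bound of \citet{pz} to the optimal value $1$, and it gives two dimension-free bounds with explicit constants.

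\paragraph{Notation.}
The letters $c,C,n_0$ denote positive universal constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $\|\cdot\|$ and $\dist$ are Euclidean. Replacing $f(w,z)$ by $\sigma L^{-2}f(Lw/\sigma,z)$ reduces every statement to $L=\sigma=1$, and all proofs use this normalization.

\paragraph{Structure of the paper.}
Section \ref{sec:related} discusses earlier work, and Section \ref{sec:results} states the results. Section \ref{sec:lower} derives Theorem \ref{th:lower} from a geometric lemma, which is proved in Section \ref{sec:geometry}. Sections \ref{sec:upper} and \ref{sec:dev} prove the upper bounds. The remaining proofs are in the Appendix.

\section{Related work}\label{sec:related}

For a fixed smooth problem with an interior minimizer, $n\cE(\hw)$ converges in law to a Gaussian quadratic form \citep[Chapter 5]{vdv}. The mean of the limit is
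\begin{equation}\label{eq:classical}
\tfrac12\operatorname{tr}\big(\nabla^2F(w^*)^{-1}\operatorname{Cov}\nabla f(w^*,Z)\big)\le\frac{L^2}{2\sigma}.
\end{equation}
For regularized linear models, the two entries of \eqref{eq:linear} follow from \citet{kst} and \citet{sss}. Without linear structure, the stability method of \citet{be} gives $\E\,\cE(\hw)\le4L^2/(\sigma n)$, as shown by \citet{ssss}. The high probability version used in \eqref{eq:pz} is due to \citet{kz}. The removal of its factor $\log n$ is addressed by \citet{nn}. Accordingly, in Theorem \ref{th:dev}(b) we claim the constants, and not the order of the bound, as our contribution.

Examples in which ERM fails in high dimension go back to \citet{ssss}. \citet{feldman} obtained failure in linear dimension, and \citet{cly} gave nearly matching upper bounds. The closest work is that of \citet{bl}. For $L=R=1$ and $n^{-3/2}\le\sigma\le n^{-1/2}$, they construct a problem in dimension $6n$ with excess risk of order $1/(\sigma n^{3/2})$. They ask whether the upper bound $1/(\sigma n)$ can be attained in this range. From these papers we borrow the idea of assigning to each possible sample a point that is good for its members and bad for all other observations. The geometry that makes this point the minimizer is different here, and is modelled on the decomposition of \citet{hoeffding}.

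Our dimension-free deviation bounds control a Shtarkov-type sum. \citet{gm} related such sums to the excess risk. We interpret the sum as the expected number of local minima of a random function. We then bound it by elementary versions of two classical tools, the first Morse inequality and the Kac--Rice formula \citep[see][]{at}.

\section{Main results and examples}\label{sec:results}

We use the following form of the local norm condition.

\begin{As}\label{as}
For every $z\in\Z$ there is a seminorm $\|\cdot\|_z$, measurable in $z$, such that for all $u,v\in\W$ and $\alpha\in[0,1]$ we have $|f(u,z)-f(v,z)|\le L\|u-v\|_z$ and
\[
f(\alpha u+(1-\alpha)v,z)\le\alpha f(u,z)+(1-\alpha)f(v,z)-\frac{\sigma\alpha(1-\alpha)}2\|u-v\|_z^2.
\]
\end{As}

This is what Assumption 3.1 of \citet{pz} requires of the constant samples $(z,\dots,z)$, except that our seminorms need not be induced by matrices. We speak of the \emph{Euclidean case} when $\|\cdot\|_z=\|\cdot\|$ for all $z$. The next statement sharpens their Proposition 3.3 and is proved in Appendix \ref{app:basic}.

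\begin{Prop}\label{prop:basic}
Let Assumption \ref{as} hold with $L=\sigma=1$, let $u,v\in\W$, and put $t=\|u-v\|_z$. Then $|f(u,z)-f(v,z)|\le t-t^2/2\le1/2$, and in particular $t\le2$. Moreover,
\begin{equation}\label{eq:log}
\log(1-y)\ge-y-t^2/2\qquad\text{whenever }-t\le y\le t-t^2/2.
\end{equation}
\end{Prop}

We now state the main result.

\begin{Th}\label{th:lower}
Let $n\ge n_0$, let $L,\sigma,R>0$, and define $\rho$ by \eqref{eq:rho}. There is a problem satisfying the Euclidean case of Assumption \ref{as}, in which $\W$ is the ball of radius $\rho L/(\sigma n)\le R$ in dimension $d\lesssim n^3\log^5n$, such that with probability at least $1-1/n$,
\[
\cE(\hw)\ge\frac{L^2}{\sigma n}\max\left\{c\min\{\rho,1\},\ 1-\frac C{\log^2(2+\rho)}\right\}.
\]
\end{Th}

As soon as $\rho\to\infty$, the excess risk is asymptotically twice the classical bound \eqref{eq:classical}. No example can do better, and the slow convergence is unavoidable.

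\begin{Th}\label{th:upper}
For all $n\ge n_0$ and $R\in(0,\infty]$,
\[
\cR_n(R)\le\frac{L^2}{\sigma n}\left(1-\frac c{\log^2(2+\rho)}\right).
\]
\end{Th}

Together with the trivial inequality $\cE\le2LR$, the two theorems give \eqref{eq:main}. They also settle the question of \citet{bl}.

\begin{Co}[The unit ball]\label{co:ball}
Let $n\ge n_0$ and $\sigma\le n^{-1/2}$. There is a $1$-Lipschitz, $\sigma$-strongly convex problem on the Euclidean unit ball such that $\cE(\hw)\gtrsim\min\{1,1/(\sigma n)\}$ with probability at least $1-1/n$. If $\sigma=1/n$, then on the same event every $w\in\W$ with $\hF(w)\le\hF(\hw)+c/n$ has $\cE(w)\gtrsim1$.
\end{Co}

The first claim is Theorem \ref{th:lower} with $L=R=1$. The second holds because such a point $w$ lies within distance $\sqrt{2c}$ of $\hw$. The corresponding results of \citet{bl} have $n^{3/2}$ in place of $n$ in both $1/(\sigma n)$ and $c/n$, but they hold in a smaller dimension.

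\paragraph{On the dependence on the confidence level.}
A standard example limits what can be expected for small $\delta$.

\begin{Ex}[Mean estimation]\label{ex:mean}
Let $\W=[-r,r]$ with $r<1$, let $Z$ be a uniform sign, and let $f(w,z)=w^2/2-(1-r)zw$, so that $L=\sigma=1$. Then $\cE(\hw)=r^2/2$ whenever $|P_nZ|\ge r/(1-r)$. By the moderate deviation estimate for binomial tails, this event has probability $\exp(-(1+o(1))nr^2/2)$ as $r\to0$ and $nr^2\to\infty$. Hence, for $1\ll\Lambda\ll n$, no general bound at confidence $1-\delta$ can be smaller than $(1-o(1))L^2\Lambda/(\sigma n)$.
\end{Ex}

Unlike the classical constant for the mean, this constant is attained.

\begin{Th}\label{th:dev}
Let Assumption \ref{as} hold, and put $Y=\sigma n\,\cE(\hw)/L^2$.
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, we have $Y\le\Lambda+Cd\log(2+\Lambda/d)$.
\item[(b)] If all $\|\cdot\|_z$ equal one norm, not necessarily Euclidean, then
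\[
\E e^{\theta Y}\le\frac1{1-2\theta}\qquad\text{for }0<\theta<1/2.
\]
In particular, $Y\le2(1+\sqrt{2\Lambda}+\Lambda)$ with probability at least $1-\delta$.
\item[(c)] In the Euclidean case, $\Pr(Y\ge nx)\le4n^{3/2}\exp\big(-nx/(1+\sqrt{2x})^2\big)$ for all $x>0$.
\end{itemize}
\end{Th}

Thus the worst-case $(1-\delta)$-quantile of $\cE(\hw)$ is $(1+o(1))L^2\Lambda/(\sigma n)$ in two regimes: for local norms when $d\ll\Lambda\ll n$, and in Euclidean spaces of any dimension when $\log n\ll\Lambda\ll n$.

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

Let $P$ be uniform on $\Z=\{1,\dots,n^3\}$, and let $\cS$ be the family of $n$-element subsets of $\Z$. We assign a point $u_S$ to each $S\in\cS$. An observation $z$ will penalize the distance to the polytope
\[
\cC_z=\operatorname{conv}\{u_S:S\in\cS,\ z\in S\}.
\]
The ridge term pulls $u_S$ towards the origin. The $n$ polytopes that contain $u_S$ must hold it in place, and the Lipschitz condition allows each of them a normal vector of length about one. At the same time, $u_S$ must stay at distance about one from all the other polytopes.

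\begin{Lem}\label{lem:geometry}
Let $n\ge n_0$, and let $\tau$ be an integer with $1\le\tau\le\frac14\log_2n$. In some dimension $d\lesssim n^3\tau^4\log n$ there are vectors $u_S$ and $v_{S,z}$, for $S\in\cS$ and $z\in S$, such that:
\begin{itemize}
\item[(i)] $\sum_{z\in S}v_{S,z}=-u_S$, $\ \|u_S\|\le2^{\tau+2}$, and $\|v_{S,z}\|\le1+C_0\tau^{-2}$ for a universal $C_0$;
\item[(ii)] $\ip{v_{S,z}}{u-u_S}\le0$ for all $z\in S$ and $u\in\cC_z$;
\item[(iii)] $\dist(u_S,\cC_z)\ge1-Cn^{-1/4}$ for $z\notin S$, and $\dist(0,\cC_z)\le Cn^{-1/4}$ for all $z$.
\end{itemize}
\end{Lem}

Take $\tau=\lfloor\frac12\log_2\rho\rfloor$ if $\rho\ge16$, and $\tau=1$ otherwise. Put
\[
\lambda=1-n^{-1/2},\qquad s=\min\left\{\frac\rho{2^{\tau+2}},\ \frac\lambda{1+C_0\tau^{-2}}\right\}.
\]
On $\W=\{w:\|w\|\le\rho/n\}$ define
\[
f(w,z)=\frac12\|w\|^2+\lambda\dist\left(w,\frac sn\,\cC_z\right).
\]
This loss is $1$-strongly convex. It is $1$-Lipschitz on $\W$ because $\rho\le\sqrt n$.

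With probability at least $1-1/n$ the observations are distinct, and so they form a set $S\in\cS$. The point $w_S=su_S/n$ belongs to $\W$. Fix $z\in S$ and $w\in\R^d$, and let $w'$ be the projection of $w$ onto $\frac sn\cC_z$. By (i) and (ii),
\[
\ip{sv_{S,z}}{w-w_S}\le\ip{sv_{S,z}}{w-w'}\le\lambda\|w-w'\|.
\]
Hence $w_S+sv_{S,z}$ is a subgradient of $f(\cdot,z)$ at $w_S$. By (i), these subgradients sum to zero over $z\in S$. Therefore $\hw=w_S$, and (iii) gives
\[
\cE(\hw)\ge F(w_S)-F(0)\ge\frac{\lambda s}n\Big[(1-n^{-2})(1-Cn^{-1/4})-Cn^{-1/4}\Big]\ge\frac sn\big(1-C'n^{-1/4}\big).
\]
In all cases $s\gtrsim\min\{\rho,1\}$, which proves the first bound. If $\rho\ge16$, then $2^{\tau+2}\le4\sqrt\rho\le\rho$, and so $s\ge1-n^{-1/2}-C_0\tau^{-2}$. Since $\tau\asymp\log(2+\rho)\lesssim\log n$, the second bound follows. For $\rho<16$ the second bound is negative once $C$ is large enough. \qed

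\section{Proof of Lemma \ref{lem:geometry}}\label{sec:geometry}

The vector $u_S$ will have a coordinate for each subset of $S$ of certain sizes. Large subsets make $u_S$ sensitive to a single observation while adding little to its norm. However, condition (ii) for subsets of one size requires weight on subsets of smaller sizes. We therefore spread the weight slowly over about $2\tau$ dyadic sizes, with a geometric tail below them. The price is a $\chi^2$-divergence between this profile and a shift of it, which has order $\tau^{-2}$.

\subsection{The weights}

Let $l_1=\lfloor\log_2n\rfloor-1$ and $l_0=l_1-2\tau$. Then $2^{l_1+1}\le n<2^{l_1+2}$ and $l_0\ge\frac12\log_2n-2\ge1$. Define
\[
p_l=\begin{cases}3^{l-l_0},&0\le l<l_0,\\ (1+\min\{l-l_0,\,l_1-l\})^2,&l_0\le l\le l_1,\\ 0,&l>l_1,\end{cases}
\qquad \Sigma=\sum_lp_l\ge\max\{6,\tau^3/3\}.
\]
The shifted profile is
\[
q_l=\sum_{i\ge1}2^{-i}p_{l+i}\quad(l\ge1),\qquad q_0=p_0+2\sum_{i\ge1}2^{-i}p_i.
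\]
Equivalently, for every sequence $(x_l)$,
\begin{equation}\label{eq:shift}
\sum_lq_lx_l=\sum_lp_l\Big(2^{-l}x_0+\sum_{0\le i<l}2^{i-l}x_i\Big).
\end{equation}
Taking $x_l=1$ shows that $\sum_lq_l=\Sigma$. We also have
\begin{equation}\label{eq:14}
\sum_l2^{l_0-l}p_l\le\sum_{i\ge1}(2/3)^i+\sum_{i\ge0}2^{-i}(1+i)^2=14.
\end{equation}

For $l<l_0$, inequality \eqref{eq:14} gives $|q_l-p_l|\le28\cdot2^{l-l_0}$, and so $(q_l-p_l)^2/p_l\le784(3/4)^{l_0-l}$. For $l_0\le l\le l_1$ we have $p_l\ge1$ and $|\sqrt{p_{l+i}}-\sqrt{p_l}|\le i$. Hence $|p_{l+i}-p_l|\le3i^2\sqrt{p_l}$ and $|q_l-p_l|\le18\sqrt{p_l}$. It follows that
\begin{equation}\label{eq:chi}
\sum_{l\le l_1}\frac{q_l^2}{p_l}=\Sigma+\sum_{l\le l_1}\frac{(q_l-p_l)^2}{p_l}\le\Sigma+C\tau,
\qquad
p_l+\frac{q_l^2}{p_l}\lesssim(1+l_1-l)^2\quad(l\le l_1).
\end{equation}

\subsection{The vectors}

In the rest of the proof, $j$ ranges over the numbers $2^l$ with $0\le l\le l_1$. For $j=2^l$, set
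\[
I_j=\frac{p_l}\Sigma,\qquad r_j=\frac{I_j}j,\qquad \beta_j=(1+\tau^{-2})\frac{q_l}\Sigma,\qquad a_j^2=\frac{I_j}{\binom{n-1}{j-1}}=\frac{nr_j}{\binom nj},
\]
with $a_j>0$. Let $(e_A)_{A\subseteq\Z}$ be orthonormal, and define
\begin{align*}
u_S&=\sum_ja_j\sum_{A\subseteq S,\ |A|=j}e_A,\\
v_{S,z}&=-\sum_j\Bigg[\frac{\beta_j}{a_j\binom{n-1}{j-1}}\sum_{\substack{A\subseteq S,\ |A|=j\\ z\in A}}e_A+\frac{r_j-\beta_j}{a_j\binom{n-1}j}\sum_{\substack{A\subseteq S,\ |A|=j\\ z\notin A}}e_A\Bigg].
\end{align*}
Then $\ip{u_S}{u_{S'}}=K(|S\cap S'|)$, where $K(m)=\sum_ja_j^2\binom mj$ is nondecreasing. From the definitions and \eqref{eq:14},
\begin{equation}\label{eq:K}
K(n)-K(n-1)=\sum_jI_j=1,\qquad K(n)=n\sum_jr_j\le10\cdot4^\tau,\qquad K(1)=I_1\le\frac4{\sqrt n}.
\end{equation}
We check the three properties for these vectors and reduce the dimension afterwards.

\paragraph{Property (i).}
We have $j/\binom{n-1}{j-1}=(n-j)/\binom{n-1}j=n/\binom nj$. Thus, for $A\subseteq S$ of size $j$, the coefficient of $e_A$ in $\sum_{z\in S}v_{S,z}$ is $-nr_j/(a_j\binom nj)=-a_j$, as required. Next,
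\[
\|v_{S,z}\|^2=\sum_j\frac{\beta_j^2}{I_j}+\sum_j\frac j{n-j}\cdot\frac{(r_j-\beta_j)^2}{I_j}.
\]
By \eqref{eq:chi}, the first sum is at most $(1+\tau^{-2})^2(1+C\tau/\Sigma)$. In the second sum, $j/(n-j)\le2^{l-l_1}$ and $(r_j-\beta_j)^2\le I_j^2+\beta_j^2$, so \eqref{eq:chi} bounds it by $C/\Sigma$. Hence $\|v_{S,z}\|\le1+C\tau^{-2}$. The bound on $\|u_S\|$ is in \eqref{eq:K}.

\paragraph{Property (ii).}
Let $z\in S\cap S'$ and $m=|S\cap S'|\le n-1$. For $0\le i\le n-1$, put
\[
\pi_i=\frac{\binom{m-1}i}{\binom{n-1}i}=\frac{\binom{n-1-i}{n-m}}{\binom{n-1}{n-m}},
\qquad\text{and for $i\ge1$,}\qquad
\gamma_i=\pi_{i-1}-\pi_i=\frac{\binom{n-1-i}{n-m-1}}{\binom{n-1}{n-m}}.
\]
Counting the subsets of $S\cap S'$ gives $\ip{v_{S,z}}{u_{S'}}=-\sum_j[\beta_j\pi_{j-1}+(r_j-\beta_j)\pi_j]$. Similarly, $\ip{v_{S,z}}{u_S}=-\sum_jr_j$. Therefore
\[
\ip{v_{S,z}}{u_{S'}-u_S}=Q-\sum_j\beta_j\gamma_j,\qquad\text{where}\quad Q=\sum_jr_j(1-\pi_j)=\sum_j\frac{I_j}j\sum_{i=1}^j\gamma_i.
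\]
The sequence $\gamma_i$ is nonincreasing, so $\sum_{i=1}^{2^l}\gamma_i\le\gamma_1+\sum_{0\le i<l}2^i\gamma_{2^i}$. Applying \eqref{eq:shift} with $x_l=\gamma_{2^l}$, we obtain
\[
(1+\tau^{-2})Q\le\sum_j\beta_j\gamma_j.
\]
Moreover, $\binom mj/\binom nj\ge\pi_j$, which together with \eqref{eq:K} gives
\[
2\le\|u_{S'}-u_S\|^2=2(K(n)-K(m))\le2nQ.
\]
This proves (ii) with some room to spare:
\begin{equation}\label{eq:slack}
\ip{v_{S,z}}{u_{S'}-u_S}\le-\frac Q{\tau^2}\le-\frac{\|u_{S'}-u_S\|}{2n\tau^2}.
\end{equation}

\paragraph{Property (iii).}
For $z\notin S$, consider
\[
b_{S,z}=\frac1n\sum_{y\in S}u_{(S\setminus\{y\})\cup\{z\}}-u_S.
\]
By \eqref{eq:K}, the $n+1$ points in this formula form a regular simplex with side $\sqrt2$. Hence $\|b_{S,z}\|^2=1+1/n$. Also $\ip{b_{S,z}}{u_S}=K(n-1)-K(n)=-1$. If $z\in S'$, replacing an element of $S$ by $z$ does not decrease $|S\cap S'|$, and so $\ip{b_{S,z}}{u_{S'}}\ge0$. Thus
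\begin{equation}\label{eq:sep}
\ip{b_{S,z}}{u_{S'}-u_S}\ge1\qquad\text{for all }S'\ni z.
\end{equation}
This inequality extends to the convex hull and gives $\dist(u_S,\cC_z)\ge1/\|b_{S,z}\|$.

For the second claim, choose $n$ members of $\cS$ whose pairwise intersections equal $\{z\}$. Let $\mu_z\in\cC_z$ be the average of the corresponding points. Since $4^\tau\le\sqrt n$,
\[
\|\mu_z\|^2\le K(1)+K(n)/n\le14/\sqrt n.
\]

\subsection{Reducing the dimension}

We use the lemma of \citet{jl} in its inner product form. For a finite set $V$ in a Euclidean space and $\eps\in(0,1/2)$, there is a linear map $\Pi$ into $\R^d$, with $d\lesssim\eps^{-2}\log(2|V|)$, such that
\[
|\ip{\Pi x}{\Pi y}-\ip xy|\le\eps\|x\|\|y\|\qquad\text{for all }x,y\in V.
\]
Let $V$ consist of all the vectors $u_S$, $u_{S'}-u_S$, $v_{S,z}$, $b_{S,z}$ and $\mu_z$. Then $\log|V|\lesssim n\log n$. Take $\eps=c/(n\tau^2)$, and replace every vector by its image.

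The identity in (i) is linear, so it is preserved. Norms grow by a factor of at most $1+\eps$. Since $\|v_{S,z}\|\lesssim1$, the left-hand side of \eqref{eq:slack} stays nonpositive if $c$ is small enough. The left-hand side of \eqref{eq:sep} changes by at most $C\eps2^\tau\lesssim n^{-3/4}$. Hence (i)--(iii) hold in dimension $d\lesssim n^3\tau^4\log n$. \qed

\section{Proof of Theorem \ref{th:upper}}\label{sec:upper}

We track how far ERM moves when $k$ observations are resampled. For $A\subseteq\{1,\dots,n\}$, let $\hw^A$ be the ERM after the observations indexed by $A$ are replaced by independent copies. Let $\E_A$ denote integration over the observations indexed by $A$. For $|A|=k$, put
\[
D_k=\tfrac12\E\|\hw-\hw^A\|^2=\E\ip{\hw}{\hw-\E_A\hw}.
\]
Let $h_1=\hw-\E_{\{1\}}\hw$ and $h_k=\E_{\{2,\dots,k\}}h_1$. The operators $\E_A$ are commuting orthogonal projections, so
\begin{equation}\label{eq:incr}
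D_k-D_{k-1}=\E\ip{h_1}{h_k}=\E\|h_k\|^2\in[0,D_1].
\end{equation}
Also, $D_n=\E\|\hw-\E\hw\|^2\le R^2$.

\paragraph{The risk is controlled by $D_1$.}
Let $Z'$ be a new observation, let $w_i$ be the ERM with $Z_i$ replaced by $Z'$, and let $\bar w=\frac1n\sum_iw_i$. Any two of $\hw,w_1,\dots,w_n$ have mean squared distance $2D_1$. Hence $\E\|\hw-\bar w\|^2=(1+1/n)D_1$. By exchangeability and convexity,
\[
\E[F(\hw)-\hF(\hw)]=\E\Big[f(\hw,Z')-\frac1n\sum_if(w_i,Z')\Big]\le\E[f(\hw,Z')-f(\bar w,Z')]\le\E\|\hw-\bar w\|.
\]
Strong convexity gives $\E[\hF(w^*)-\hF(\hw)]\ge\frac12\E\|\hw-w^*\|^2\ge D_n/2$. With $x=n\sqrt{D_1}$, we obtain
\begin{equation}\label{eq:riskD}
n\,\E\,\cE(\hw)\le x\sqrt{1+1/n}-nD_n/2.
\end{equation}

\paragraph{If $x$ is close to one, then $D_k$ grows almost linearly.}
Extend each loss to a convex $1$-Lipschitz function on $\R^d$ by infimal convolution with the norm. The optimality condition provides subgradients $\xi_i$ of the extended losses at $\hw$ such that
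\[
\|\xi_i\|\le1,\qquad \sum_i\ip{\xi_i}{w-\hw}\ge0\quad\text{for all }w\in\W.
\]
Choose the tuple $(\xi_i)$ of least Euclidean norm. This choice is measurable and commutes with permutations of the sample.

For $|A|=k$, denote $\E\ip{\xi_i}{\hw^A-\hw}$ by $a_k$ if $i\notin A$, and by $b_k$ if $i\in A$. For $i\notin A$, strong convexity of $f(\cdot,Z_i)$ on $\W$ gives
\[
\ip{\xi_i-\xi_i^A}{\hw-\hw^A}\ge\|\hw-\hw^A\|^2,
\]
where $\xi_i^A$ is the subgradient chosen for the resampled data. The two samples are exchangeable, so $a_k\le-D_k$. The optimality condition with $w=\hw^A$ then gives $kb_k\ge(n-k)D_k$. Consequently, for $1\le k\le n$,
\[
-\E\ip{\xi_1}{h_k}=b_k-a_{k-1}\ge\frac nkD_k-(D_k-D_{k-1}).
\]
Put $\zeta=-\xi_1-(n-1)h_1$ and $\eta=(\E\|\zeta\|^2)^{1/2}$. By \eqref{eq:incr},
\begin{equation}\label{eq:zeta}
\E\ip\zeta{h_k}\ge n\Big(\frac{D_k}k-(D_k-D_{k-1})\Big).
\end{equation}
For $k=1$ the right-hand side vanishes. Expanding $\E\|\xi_1\|^2\le1$ therefore gives $(n-1)^2D_1+\eta^2\le1$, and so
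\begin{equation}\label{eq:x}
x\sqrt{1+1/n}\le(1+2/n)\sqrt{1-\eta^2}.
\end{equation}
For $k\ge2$, the right-hand side of \eqref{eq:zeta} equals $n(k-1)\big(\frac{D_{k-1}}{k-1}-\frac{D_k}k\big)$. The left-hand side is at most $\eta\sqrt{D_1}$. Summing over $k$, we get
\begin{equation}\label{eq:growth}
\frac{n^2D_k}k\ge x^2-\eta x(1+\log k),\qquad1\le k\le n.
\end{equation}

\paragraph{Conclusion of the proof.}
We may assume that $n\ge100$ and $n\,\E\,\cE(\hw)\ge0.9$. Then \eqref{eq:riskD} and \eqref{eq:x} imply $0.89\le x\le1.02$ and $nD_n\le1/4$. Take $k=\min\{n,\lceil4\rho^2\rceil\}$. If $k<n$, then $\rho=nR$ and $n^2D_k\le n^2D_n\le\rho^2$. So in both cases $n^2D_k/k\le1/4$, and \eqref{eq:growth} forces $\eta\ge1/(2(1+\log k))$. Using \eqref{eq:riskD} and \eqref{eq:x} again,
\[
n\,\E\,\cE(\hw)\le1+\frac2n-\frac1{8(1+\log k)^2}\le1-\frac1{16(1+\log k)^2},
\]
where the last step uses $k\le n$ and $n\ge n_0$. Finally, $1+\log k\lesssim\log(2+\rho)$. \qed

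\section{Proof of Theorem \ref{th:dev}}\label{sec:dev}

Write $X(w,z)=f(w,z)-f(w^*,z)$. Part (a) follows from \eqref{eq:log} and chaining, and is proved in Appendix \ref{app:a}. Parts (b) and (c) rest on a counting lemma, proved in Appendix \ref{app:count}. Call a vertex $\alpha\in\{0,1\}^m$ \emph{stable} for a function $J$ on $[0,1]^m$ if $(1-2\alpha_i)\partial_iJ(\alpha)\ge0$ for all $i$.

\begin{Lem}\label{lem:count}
Let $\Phi$ be concave and continuously differentiable on $[0,1]^m$, and let each $\partial_i\Phi$ be $\kappa$-Lipschitz in the $i$-th variable. Let $U_1,\dots,U_m$ be independent with densities bounded by $p$, where $mp\kappa<1$. Then the expected number of stable vertices of $J(\alpha)=\Phi(\alpha)+\ip U\alpha$ is at most $1/(1-mp\kappa)$.
\end{Lem}

We apply the lemma to functions of the form
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=\min_w\Big[G(w)+\sum_i\alpha_ig_i(w)\Big].
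\end{equation}
Here $w$ ranges over a compact convex set, the bracket is continuous and $n$-strongly convex for every $\alpha$, and each $g_i$ is $\ell$-Lipschitz. Such a function $\Phi$ is concave. If $\alpha$ and $\alpha'$ differ by $s$ in one coordinate, strong convexity shows that the minimizers satisfy
\[
n\|w_\alpha-w_{\alpha'}\|^2\le|s|\,\ell\,\|w_\alpha-w_{\alpha'}\|.
\]
So the supergradient $(g_i(w_\alpha))_i$ is continuous, and it is therefore the gradient of $\Phi$. We may take $\kappa=\ell^2/n$.

\paragraph{Part (b).}
Let $Z_1',\dots,Z_n'$ be an independent sample. Use \eqref{eq:Phi} on $\W$ with
\[
G=\sum_iX(\cdot,Z_i),\qquad g_i=X(\cdot,Z_i')-X(\cdot,Z_i).
\]
Then $\kappa=4/n$, and $|g_i|\le1$ by Proposition \ref{prop:basic}. Let the $U_i$ be uniform on $[-1/\theta,1/\theta]$, so that $np\kappa=2\theta$. Given both samples, the vertex $\alpha$ is stable with probability
\[
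2^{-n}\prod_i\big(1+\theta(1-2\alpha_i)g_i(w_\alpha)\big).
\]
Exchanging $Z_i$ and $Z_i'$ shows that the expectation of this quantity does not depend on $\alpha$. Take $\alpha=0$ and integrate over the second sample. With $X_i=X(\hw,Z_i)$, Lemma \ref{lem:count} yields
\begin{equation}\label{eq:shtarkov}
\E\prod_{i=1}^n\big(1+\theta(\cE(\hw)-X_i)\big)\le\frac1{1-2\theta}.
\end{equation}

It remains to show that the product is at least $e^{\theta Y}$. Let $t=\|\hw-w^*\|$, $b=t-t^2/2$ and $\mu=-\frac1n\sum_iX_i$. Then $|X_i|\le b$, $0\le\cE(\hw)\le b$ and $\mu\ge t^2/2$. For $y\ge-b/2$ we have $\log(1+y)\ge y-y^2/(2-b)$. Therefore
\begin{align*}
\frac1n\sum_i\log\big(1+\theta(\cE(\hw)-X_i)\big)&\ge\theta(\cE(\hw)+\mu)-\frac{\theta^2(2b^2+2b\mu)}{2-b}\\
&\ge\theta\cE(\hw)+\frac\theta{2-b}\big(2\mu(1-b)-b^2\big).
\end{align*}
The last bracket is at least $t^2(1-t+t^2/2)-t^2(1-t/2)^2\ge0$. This proves the exponential moment bound. Markov's inequality now gives $\Pr(Y\ge2y)\le ye^{1-y}$ for $y>1$. For $y=1+\sqrt{2\Lambda}+\Lambda\le e^{\sqrt{2\Lambda}}$, this is at most $e^{-\Lambda}$.

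\paragraph{Part (c).}
The factor $2$ in part (b) comes from exchanging observations. We now insert them instead. We may assume that $n\ge2$ and $x\le1/2$. Let $r=\sqrt{2x}$, and let $\widetilde w$ minimize $\hF$ on $\W_r=\{w\in\W:\|w-w^*\|\le r\}$. Either $\widetilde w=\hw$, or $\|\widetilde w-w^*\|=r$ and then $\cE(\widetilde w)\ge r^2/2=x$. So it suffices to bound $\Pr(\cE(\widetilde w)\ge x)$.

The function $g(w,z)=X(w,z)-\|w-w^*\|^2/2$ is convex and $(1+r)$-Lipschitz on $\W_r$, and $|g|\le r\le1$ there. Draw $m\ge2n$ observations, and use \eqref{eq:Phi} on $\W_r$ with
\[
G(w)=\frac n2\|w-w^*\|^2,\qquad g_i=g(\cdot,Z_i).
\]
Let $\theta=(1-1/n)/(1+r)^2$, and let the $U_i$ be uniform on $[-1/\theta,(m/n-1)/\theta]$. Then $mp\kappa=1-1/n$. For fixed data and fixed $w$, the event $g_i(w)+U_i\le0$ has probability $\frac nm(1-\theta g_i(w))$.

At a vertex with exactly $n$ ones, $w_\alpha$ is the ERM over $\W_r$ for the selected observations. It is independent of the other $m-n$ observations. Counting only these vertices in Lemma \ref{lem:count} gives
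\[
\binom mn\Big(\frac nm\Big)^n\,\E\left[\prod_{i=1}^n\big(1-\theta g_i(\widetilde w)\big)\cdot\Big(1-\frac nm\big(1-\theta Pg(\widetilde w,Z)\big)\Big)^{m-n}\right]\le n.
\]
Let $m\to\infty$ and use $n!\le e\sqrt n(n/e)^n$ to obtain
\[
\E\exp\Big(\sum_{i=1}^n\log\big(1-\theta g_i(\widetilde w)\big)+\theta nPg(\widetilde w,Z)\Big)\le en^{3/2}.
\]
With $t=\|\widetilde w-w^*\|$, we have $\sum_{i\le n}g_i(\widetilde w)\le-nt^2$ and $Pg(\widetilde w,Z)=\cE(\widetilde w)-t^2/2$. Each $y=g_i(\widetilde w)$ lies in $[-t,t-t^2/2]$. By concavity and \eqref{eq:log},
\[
\log(1-\theta y)\ge\theta\log(1-y)\ge-\theta(y+t^2/2).
\]
Hence the exponent is at least $\theta n\cE(\widetilde w)$. Since $x/(1+r)^2\le1/8$ and $e^{9/8}<4$, Markov's inequality gives the claim. \qed

\section{Conclusion}

For strongly convex and Lipschitz losses, the bound $L^2/(\sigma n)$ on the expected excess risk of ERM is asymptotically exact. It remains exact on every ball whose radius is much larger than $L/(\sigma n)$. In high dimension, a linear structure therefore matters for the rate itself, and no argument can give a localized dimension-free version of \eqref{eq:pz} for general losses.

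Three questions remain open. We have not determined the best coefficient of $d$ under Assumption \ref{as}. In the dimension-free bound with $1\ll\Lambda\lesssim\log n$, we only know that the best coefficient of $\Lambda$ lies between $1$ and $2$. Finally, our example uses dimension $n^3$ up to logarithms, and we do not know the smallest dimension in which \eqref{eq:main} holds.

\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}

The function $\varphi(s)=f(v+s(u-v),z)$ is $t^2$-strongly convex and $t$-Lipschitz on $[0,1]$. Hence
\[
\varphi(1)-\varphi(0)\le\varphi'(1-)-t^2/2\le t-t^2/2.
\]
Exchanging $u$ and $v$ gives the first claim.

For $-t\le y\le0$, we have $\log(1-y)\ge-y-y^2/2\ge-y-t^2/2$. For $y\ge0$, the function $y+\log(1-y)$ is decreasing, so it suffices to check $y=t-t^2/2$. There \eqref{eq:log} reads $1-t+t^2/2\ge e^{-t}$, which holds for all $t\ge0$. \qed

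\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

Almost surely, no partial derivative of $J$ vanishes at a vertex. Call an edge of the cube in direction $i$ a \emph{saddle} if it contains a point $\alpha$ with
\[
\partial_iJ(\alpha)=0,\qquad(1-2\alpha_j)\partial_jJ(\alpha)\ge0\quad\text{for all }j\ne i.
\]
We first show that
\begin{equation}\label{eq:morse}
\#\{\text{stable vertices}\}\le1+\#\{\text{saddles}\}.
\end{equation}
At each unstable vertex, select one edge along which the inward derivative of $J$ is negative. Consider the graph on $\{0,1\}^m$ formed by the selected edges and the saddles. If it is connected, it has at least $2^m-1$ edges, and \eqref{eq:morse} follows.

Suppose that it is not connected. Define the height of an edge as the maximum of $J$ on it. Among the edges of the cube that join different components, let $e$ have the least height $h$. There are two cases.

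\emph{The height is attained at an endpoint $\alpha$ of $e$.} Then the inward derivative along $e$ at $\alpha$ is negative. So $\alpha$ is unstable, and it has a selected edge $e'\ne e$. By concavity, $J<h$ on the square spanned by $e$ and $e'$, except at $\alpha$. The two sides of the square that avoid $\alpha$ have height below $h$, so neither joins different components. Together with $e'$ they connect the endpoints of $e$, which is a contradiction.

\emph{The height is attained only in the interior of $e$.} Let $\alpha$ be a maximizer, and let $i$ be the direction of $e$, so that $\partial_iJ(\alpha)=0$. Since $e$ is not a saddle, $(1-2\alpha_j)\partial_jJ(\alpha)<0$ for some $j\ne i$. By concavity, $J<h$ outside $e$ on the square spanned by $e$ and the direction $j$. Also $J<h$ at the endpoints of $e$. So the other three sides of the square have height below $h$, which is again a contradiction. This proves \eqref{eq:morse}.

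Now let $N_m$ be the supremum of the expected number of stable vertices in dimension $m$, for the given $p$ and $\kappa$. We have $N_0=1$. Fix an edge $e$ in direction $i$. Let $B_e\subseteq[0,1]$ be the set of values of $\alpha_i$ for which the inequalities in the definition of a saddle hold. This set does not depend on $U_i$.

The edge $e$ is a saddle only if $-U_i$ lies in the image of $B_e$ under the $\kappa$-Lipschitz map $\alpha_i\mapsto\partial_i\Phi(\alpha)$. Given $(U_j)_{j\ne i}$, this has probability at most $p\kappa|B_e|$, where $|B_e|$ is the Lebesgue measure. The sum of $|B_e|$ over all edges in direction $i$ equals
\[
\int_0^1\#\{\text{stable vertices of the restriction of $J$ to }\alpha_i=s\}\,\mathrm ds.
\]
Each restriction satisfies the same hypotheses in dimension $m-1$, so the expectation of this integral is at most $N_{m-1}$. By \eqref{eq:morse}, $N_m\le1+mp\kappa N_{m-1}$. Iterating gives $N_m\le\sum_{k\ge0}(mp\kappa)^k=1/(1-mp\kappa)$. \qed

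\subsection{Proof of Theorem \ref{th:dev}(a)}\label{app:a}

Define
\[
\phi(w,z)=X(w,z)+\tfrac12\|w-w^*\|_z^2,\qquad M(w)=n\cE(w)-\sum_{i=1}^n\phi(w,Z_i).
\]
By \eqref{eq:log}, $e^{-\phi}\le1-X$. Hence, for each fixed $w$,
\begin{equation}\label{eq:pointwise}
\E e^{M(w)}\le e^{n\cE(w)}(1-\cE(w))^n\le1.
\end{equation}

Fix $x>0$, and let $\mathcal K=\{w\in\W:\cE(w)\le x\}$. Suppose that $\cE(\hw)>x$. Moving from a minimizer of $\hF$ over $\mathcal K$ towards $\hw$ does not increase $\hF$. So some minimizer $\widetilde w$ over $\mathcal K$ has $\cE(\widetilde w)=x$. Strong convexity gives $\sum_i\phi(\widetilde w,Z_i)\le0$. Thus
\begin{equation}\label{eq:supM}
\cE(\hw)>x\quad\text{implies}\quad\sup_{\mathcal K}M\ge nx.
\end{equation}

Let $|\cdot|$ be the norm with unit ball $\mathcal K-\mathcal K$ on the span of this set. On $\mathcal K$ we have $P\|w-w^*\|_Z^2\le2x$. Together with Proposition \ref{prop:basic}, this gives $P\|u\|_Z^2\le8x|u|^2$ and $\|u\|_z\le2|u|$. Write
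\[
M(w)=n(P-P_n)\phi(w,Z)-\frac n2P\|w-w^*\|_Z^2.
\]
The second term is $4nx$-Lipschitz in $|\cdot|$ on $\mathcal K$, and $\phi(\cdot,z)$ is $3$-Lipschitz in $\|\cdot\|_z$. Bernstein's inequality therefore gives, for $w,w'\in\mathcal K$ and $s>0$,
\begin{equation}\label{eq:bern}
\Pr\big(M(w)-M(w')>C|w-w'|(nx+s)\big)\le e^{-s}.
\end{equation}

Let $\eps\in(0,1]$. For each $l\ge0$, choose a $2^{-l}\eps$-net of $(\mathcal K,|\cdot|)$ with at most $(3\cdot2^l/\eps)^d$ points. Put
\[
s_l=\Lambda+(l+1)\log2+d\log(3\cdot2^l/\eps)\le(1+2l)s_0.
\]
Apply \eqref{eq:pointwise} with Markov's inequality at level $s_0$ to the points of the first net. For $l\ge1$, apply \eqref{eq:bern} with $s=s_l$ to each point of the $l$-th net and its nearest point in the previous net. The total failure probability is at most $\delta$. Outside the failure event, continuity of $M$ gives
\[
\sup_{\mathcal K}M\le s_0+C\eps\sum_{l\ge1}2^{-l}(nx+s_l)\le s_0+C_1\eps(nx+s_0)
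\]
for a universal $C_1\ge1$. Choose $\eps=d/(2C_1(d+\Lambda))$ and $nx=(1+5C_1\eps)s_0$. Since $C_1\eps\le1/2$, the right-hand side is smaller than $nx$. By \eqref{eq:supM}, with probability at least $1-\delta$,
\[
Y\le\Big(1+\frac{5d}{2(d+\Lambda)}\Big)s_0\le\Lambda+Cd\log(2+\Lambda/d).
\]
This completes the proof. \qed

\end{document}
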